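# Statistical and Computational Phase Transitions for Support Recovery with Worst-Case Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ deterministic vectors in $\mathbb R^d$ that share a support of size $k$ and whose nonzero entries have magnitudes in $[x_{\min},x_{\max}]$. Each vector is observed through $m\ll k$ noisy Gaussian measurements. The number of samples needed to find the support has been thought to be of order $(k/m)^2\log d$ throughout this regime. We determine it up to a factor $1+o(1)$ and find a further phase transition. If $\eta$ is the larger of the relative noise level and the relative spread of the magnitudes, the transition occurs at $m\log_2(1/\eta)=k$. Below this point the quadratic law holds, and we give its exact constant. Above it, $O(\log d)$ samples suffice, and we again give the exact constant. We then show that efficient estimators cannot make use of this transition. If Learning with Errors is hard, then over a wide range above the transition they still need the quadratic number of samples, with the same constant. A closed form estimator attains this bound.

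## 1 Introduction

In single sample support recovery, one observes $Y=\Phi x+W\in\mathbb R^m$ for a $k$-sparse $x\in\mathbb R^d$ and seeks the positions of the nonzero entries. For Gaussian $\Phi$, the number of measurements required has been studied in detail [3, 4].

In the multiple sample version, vectors $x_1,\ldots,x_n$ with a common support are measured separately, $m$ times each. The basic question is how the number of samples $n$ depends on $m$. Many results concern $m\ge k$, where at moderate signal to noise ratio about $(k/m)\log d$ samples are needed [5, 6]. Recovery remains possible when $m<k$ [8, 9].

Ramesh, Murthy and Tyagi [2] proved that for random Gaussian inputs and $(\log k)^2\le m<k/2$, the sample complexity is of order $(k/m)^2\log d$. In [1] they considered worst-case inputs with magnitudes in $[x_{\min},x_{\max}]$. For $m\ge 2\log(d/\delta)$, with $\delta$ the error probability, they proved an upper bound that in the noiseless case has order $(x_{\max}/x_{\min})^4(k/m)^2\log d$. Their Corollary 2 states that this is tight, by appeal to the Gaussian lower bound. However, Gaussian inputs do not obey prescribed bounds on their magnitudes. The worst-case converse was therefore left unproved.

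In this work, we show that the converse is true in one part of the parameter space and false in another, where it is replaced by a computational lower bound. Let $\sigma^2$ be the noise variance, and put

$$
\eta=\frac{\max\{x_{\max}-x_{\min},\,\sigma\}}{x_{\max}},\qquad R=\frac mk\log_2\frac1\eta .
\tag{1}
$$

One can think of $R$ as the number of reliable measurement bits per unknown sign. Define

$$
N=\frac{4\,(kx_{\max}^2+m\sigma^2)^2}{m(m+1)\,x_{\min}^4}\Big(\sqrt{\log k}+\sqrt{\log d}\Big)^2,
\qquad
N_1=\frac{\log_2\binom dk}{k(R-1)} .
\tag{2}
$$

Under the conditions of Section 2, the required number of samples is as follows, up to a factor $1+o(1)$ and rounding.

| | $R<1$ | $R>1$ |
|---|---|---|
| All estimators | $N$ | $N_1$ |
| Efficient estimators | $N$ | $N$, if Learning with Errors (LWE) is hard |

For example, with $m=1$, $d=k^2$ and $R=2$, order $\log k$ samples determine the support, while efficient estimators need order $k^2\log k$.

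Evidence for quadratic computational barriers in mixtures of sparse regressions has come from variants of the planted clique conjecture [11] and from low-degree polynomials [12]. Lattice assumptions have been applied to Gaussian mixtures [13], to sparse regression with ill-conditioned designs [14], and to perceptrons and number partitioning [15]. None of these works treats the present model. The factor $(\sqrt{\log k}+\sqrt{\log d})^2$ is familiar from the Gaussian sequence model [10].

Two steps carry the proof. The first is an expansion of the likelihood ratio between neighbouring supports. It holds for discrete inputs and exponentially small noise, all the way up to $R=1$. The second shows that an efficient algorithm cannot distinguish such noise from noise of inverse polynomial size.

We use several known ideas:

- A random projection of a measure with small overlaps is nearly Gaussian [16, 17].
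- Posterior overlaps can be bounded by planting and a conditional second moment [18, 4].
- The exponential mechanism selects a near maximizer in a stable way [19, 24].
- Under LWE, a uniform matrix is indistinguishable from a lossy one [20].

Our bounds for $R>1$ follow the usual channel coding approach to support recovery; see, for example, [7].

*Notation.* Limits are taken as $k\to\infty$, with all other parameters depending on $k$. The symbol $\log$ is the natural logarithm, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|_{\psi_1}$ is the subexponential norm. The letters $c,C$ denote positive constants that may change between occurrences.

*Organization.* Section 2 states the results, and Section 3 gives the upper bounds. Section 4 proves the information-theoretic lower bounds and Section 5 the computational one. Section 6 lists what remains open. The lemmas are proved in the appendices.

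## 2 Problem formulation and main result

We observe $\Phi_i$ and $Y_i=\Phi_ix_i+W_i$ for $i\in[n]$. The $W_i\sim\mathcal N(0,\sigma^2I_m)$ are independent of each other and of the matrices. The estimator knows $k,x_{\min},x_{\max}$ and $\sigma$.

**Assumption 1.** The entries of the $m\times d$ matrices $\Phi_1,\ldots,\Phi_n$ are independent $\mathcal N(0,1/m)$ variables.

**Assumption 2.** The inputs are deterministic and all have support $\mathcal S$, where $|\mathcal S|=k$. For $u\in\mathcal S$ and $i\in[n]$, we have $0<x_{\min}\le|x_{iu}|\le x_{\max}$.

**Assumption 3.** We have $d\ge2k$, $m<k$, and $(\log N)^C=o(k/m)$ for every constant $C$.

Assumption 3 holds, for instance, if $k/m\ge(\log d)^{c}$ for some $c>0$ and both $x_{\max}/x_{\min}$ and $\sigma/x_{\max}$ are at most polynomial in $k/m$. It allows $m=1$. We take $\eta>0$, since for $\eta=0$ one measurement determines the input almost surely.

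**Definition 1.** Fix $\delta\in(0,1)$. The sample complexity $n^*$ is the least $n$ for which some estimator satisfies $\Pr(\hat{\mathcal S}\ne\mathcal S)\le\delta$ for all supports and inputs obeying Assumption 2.

**Theorem 1.** *Under Assumptions 1–3, the following hold for every fixed $\varepsilon\in(0,1)$ and all large $k$.*

*(a) If $\limsup R<1$, then $(1-\varepsilon)N\le n^*\le(1+\varepsilon)N$.*

*(b) If $\liminf R>1$, then $(1-\varepsilon)N_1\le n^*\le\lceil(1+\varepsilon)N_1\rceil$.*

*In both cases, the optimal worst-case error probability tends to one below the lower bound and to zero at the upper bound.*

In the noiseless case, and under Assumption 3, the order stated in [1, Corollary 2] is thus correct when $1-x_{\min}/x_{\max}\ge2^{-(1-c)k/m}$. It is incorrect when $1-x_{\min}/x_{\max}\le2^{-(1+c)k/m}$.

We call an algorithm *efficient* if it is a randomized circuit of polynomial size that reads polynomially many bits of each real input.

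**Definition 2.** Let $A\in\mathbb Z_q^{\ell^2\times\ell}$ and $z\in\mathbb Z_q^\ell$ be uniform. Let $e$ have independent $\mathcal N(0,\ell^2)$ entries, rounded to integers. We say that *LWE is hard for moduli up to $\bar q(\ell)$* if the following holds for every $C$, all large $\ell$, and every power of two $q\in[\ell^{10},\bar q(\ell)]$. No circuit of size $\ell^C$ distinguishes $(A,Az+e\bmod q)$ from uniform with advantage $\ell^{-C}$.

Hardness for all polynomial $\bar q$ is a standard assumption. It follows from the worst-case quantum hardness of approximating shortest vector problems within polynomial factors [21, 22].

**Theorem 2.** *Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$.*

*(a) For every $R$, if $n\ge(1+\varepsilon)N$, an estimator using $O(nmd)$ arithmetic operations has worst-case error probability $o(1)$.*

*(b) Suppose that $d\le k^{O(1)}$, $m\le k/(100\log_2k)$, and $R$ is bounded above. If LWE is hard for polynomial moduli, then every efficient estimator with $n\le(1-\varepsilon)N$ has worst-case error probability $1-o(1)$. The same holds for all $R\le k^{1/5}$ if LWE is hard for moduli up to $2^{\sqrt\ell}$.*

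**Corollary 3.** *Let the nonzero entries be $\pm1$. Let $d=k^2$, $m\le k/(100\log_2k)$, and $\sigma=2^{-Rk/m}$ for a fixed $R>0$. If LWE is hard for polynomial moduli, the threshold for efficient recovery is*

$$
(1+o(1))\,\frac{4(1+\sqrt2)^2k^2\log k}{m(m+1)}
$$

*for every such $R$. Unconditionally, $n^*$ has this value if $R<1$, and $n^*=(1+o(1))(\log_2k)/(R-1)$ if $R>1$.*

## 3 Analysis of the estimators

We rescale so that $x_{\max}=1$ and the matrices $G_i=\sqrt m\,\Phi_i$ have standard Gaussian columns $g_{iu}$. The model becomes

$$
y_i=G_ix_i+\nu w_i,\qquad a\le|x_{iu}|\le1\quad(u\in\mathcal S),
$$

where $w_i\sim\mathcal N(0,I_m)$, $a=x_{\min}/x_{\max}$ and $\nu^2=m\sigma^2/x_{\max}^2$. Put

$$
V=k+\nu^2,\qquad\beta=a^2m/V,\qquad L=\log N .
$$

By (2) and Assumption 3, for every constant $C$,

$$
L\ge\log\log d\to\infty,\qquad mL^C=o(k),\qquad N\beta^2\asymp\log d,\qquad L^C\log d=o(N).
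\tag{3}
$$

We call a quantity *negligible* if it is $o(N^{-C})$ for every $C$. Examples are $e^{-cL^2}$ and $e^{-ck}$.

### 3.1 A closed form estimator

Define

$$
M_i=\frac{y_iy_i^\top}V-I_m,\qquad Q_i(g)=g^\top M_ig-\operatorname{tr}M_i,\qquad T_u=\sum_{i=1}^nQ_i(g_{iu}).
$$

The estimator returns the indices of the $k$ largest scores $T_u$. This is the statistic $\sum_i(g_{iu}^\top y_i)^2$ of [1, 2], corrected for the lengths of the columns. Let

$$
\Lambda=\sqrt{2nm(m+1)},\qquad
\mu=\frac{na^2m(m+1)}V=\sqrt{\frac nN}\,\Lambda\Big(\sqrt{2\log k}+\sqrt{2\log d}\Big).
\tag{4}
$$

For later use, the next lemma allows the true noise level $\nu_*$ to differ from $\nu$. Write

$$
V_i=|x_i|^2+\nu_*^2,\qquad I_i=\mathbf 1\{|y_i|^2\le mL^2V_i\},\qquad X_{iu}=I_iQ_i(g_{iu}).
$$

The probability that some $I_i$ is zero is negligible.

**Lemma 4.** *Let $n\asymp N$ and $\max_iV_i\le(1+o(1))V$. Then $\|X_{iu}\|_{\psi_1}=O(mL^2)$ and $\mathbb E\,Q_i(g_{iu})^2=O(m^2)$. Moreover, the following hold with probability $1-o(1)$.*

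*(a) We have*

$$
\min_{u\in\mathcal S}T_u-\max_{v\notin\mathcal S}T_v\ge\mu-(1+o(1))\Lambda\big(\sqrt{2\log k}+\sqrt{2\log d}\big).
$$

*(b) Suppose also that $V_i=(1+o(1))V$ uniformly in $i$, and that $|x_{iu}|=a$ for all $i$ and all $u$ in a set $\mathcal U\subset\mathcal S$ of size $k^{1-o(1)}$. Then*

$$
\min_{u\in\mathcal U}T_u-\max_{v\notin\mathcal S}T_v\le\mu-(1-o(1))\Lambda\big(\sqrt{2\log k}+\sqrt{2\log d}\big).
$$

Apply part (a) and (4) to the first $\lceil(1+\varepsilon/2)N\rceil$ samples. This proves Theorem 2(a) and the upper bound in Theorem 1(a).

### 3.2 An exhaustive estimator

When $R>1$, we minimize $\sum_i|y_i-G_ix_i'|^2$ over all supports $\mathcal S'$ of size $k$ and all $x_i'\in\{\pm1\}^{\mathcal S'}$.

**Lemma 5.** *Suppose $\liminf R>1$. If $n\ge(1+\varepsilon)N_1$, the minimizer has support $\mathcal S$ with probability $1-o(1)$. If $\mathcal S$ is given, the same rule finds the signs of one sample with error probability $o(1/\log d)$. Both statements are uniform over the inputs.*

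This gives the upper bound in Theorem 1(b).

## 4 Information-theoretic lower bounds

### 4.1 Uncertain magnitudes act as noise

Let $n\le N$, and set

$$
a_0=1-(1-a)L^{-5},\qquad\tau=\frac{(1-a)L^{-5}}{2\sqrt{\log(Nk)}},\qquad\nu_1^2=\nu^2+\frac{\tau^2k}4 .
$$

On a set $\mathcal K\subset\mathcal S$ of size at least $k/2$, we will take

$$
x_{iu}=a_0s_{iu}+\tau\zeta_{iu},
\tag{5}
$$

with independent uniform signs $s_{iu}$ and standard Gaussians $\zeta_{iu}$. With probability $1-o(1)$, all $|\zeta_{iu}|$ are at most $2\sqrt{\log(Nk)}$. These entries then have magnitudes in $[a,1]$ and signs $s_{iu}$. Hence the worst-case success probability of an estimator is at most its average under such a prior, plus $o(1)$.

Let $G_{i\mathcal K}$ be the submatrix with columns in $\mathcal K$. Given $G_i$, the perturbation and the noise together are Gaussian with covariance $\tau^2G_{i\mathcal K}G_{i\mathcal K}^\top+\nu^2I$. Since $m=o(k)$, the least singular value of $G_{i\mathcal K}$ exceeds $\sqrt k/2$ with probability $1-e^{-ck}$. This covariance is then at least $\nu_1^2I$. We also have

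$$
m\log_2(\sqrt V/\nu_1)\le k\big(\max\{R,0\}+o(1)\big).
\tag{6}
$$

Indeed, if $\eta=\sigma/x_{\max}$, then $V/\nu_1^2\le1+k/(m\eta^2)$. If $\eta=1-a$, then $V/\nu_1^2\le17L^{10}\log(Nk)/\eta^2$. In both cases (6) follows from (3).

### 4.2 The lower bound for $R>1$

Let $1\le n\le(1-\varepsilon)N_1$, so that $n=O(\log d)$. Draw $\mathcal S$ uniformly and use (5) with $\mathcal K=\mathcal S$. By Lemma 5, an estimator that finds $\mathcal S$ with probability $p$ gives a decoder that finds $\mathcal S$ and all the signs with probability $p-o(1)$. There are $\binom dk2^{kn}$ equally likely messages of this kind.

Outside an event of probability $o(1)$, two bounds hold. First, the density of $(y_1,\ldots,y_n)$ given the matrices and the message is at most $(2\pi\nu_1^2)^{-mn/2}$. Second, by Markov's inequality, this vector lies in the ball of squared radius $mnLV$, whose volume is at most $(2\pi eLV)^{mn/2}$. The decoding regions are disjoint, so (6) gives

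$$
p\le o(1)+\frac{(eLV/\nu_1^2)^{mn/2}}{\binom dk2^{kn}}
\le o(1)+2^{k(R-1)((1+o(1))n-N_1)}=o(1).
$$

This completes the proof of Theorem 1(b).

### 4.3 The lower bound for $R<1$

Let $K=k-\lceil k/L^5\rceil$ and $\mathcal K=[K]$. We define an experiment $\mathcal E(\nu_*)$ with noise level $\nu_*$. The support is $\mathcal S=\mathcal K\cup\mathcal U$, where $\mathcal U$ is a uniform subset of $[d]\setminus\mathcal K$ of size $k-K$. The inputs have independent uniform signs. Their magnitudes are $a_0$ on $\mathcal K$ and $a$ on $\mathcal U$.

**Proposition 6.** *Suppose that, for a constant $\gamma>0$,*

$$
|\nu_*^2-\nu^2|\le kL^{-5},\qquad m\log_2(\sqrt V/\nu_*)\le(1-\gamma)k .
\tag{7}
$$

*If $n\le(1-\varepsilon)N$, every estimator in $\mathcal E(\nu_*)$ succeeds with probability $o(1)$.*

To deduce Theorem 1(a), start from $\mathcal E(\nu_1)$ and add to each $y_i$ a conditionally independent vector with law

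$$
\mathcal N\big(0,\ \tau^2(G_{i\mathcal K}G_{i\mathcal K}^\top-\tfrac k4I)\big).
\tag{8}
$$

Add nothing if this matrix is not positive definite. The operation does not use $\mathcal U$. Up to total variation $o(1)$, it produces the original model with the prior (5) on $\mathcal K$. When $\limsup R<1$, (6) shows that $\nu_1$ satisfies (7). The lower bound follows.

The main step towards Proposition 6 is to show that the scores of Section 3.1 approximate the true log-likelihood ratios. Fix $\mathcal S$. For $u\in\mathcal U$ and $v\notin\mathcal S$, let $\mathcal L_{iuv}$ be the likelihood ratio of $\mathcal S'=(\mathcal S\setminus\{u\})\cup\{v\}$ to $\mathcal S$ in sample $i$. Put

$$
\Delta_{iuv}=\log\mathcal L_{iuv}-\frac{a^2}{2V}\big(Q_i(g_{iv})-Q_i(g_{iu})\big).
$$

**Lemma 7.** *Under (7), there is a constant $C$ such that the event $\mathcal G_{iuv}=\{|\Delta_{iuv}|\le C\beta/L\}$ fails with negligible probability when the support is $\mathcal S$.*

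*Proof of Proposition 6.* We may take $n=\lfloor(1-\varepsilon)N\rfloor$. Maximum likelihood is optimal in $\mathcal E(\nu_*)$. So it suffices to find, with probability $1-o(1)$, a pair $(u,v)$ with $\sum_i\log\mathcal L_{iuv}>0$.

*Step 1: the errors on the good events have a small sum.* We drop the indices for one sample and one pair. Exchanging columns $u$ and $v$ maps the law $\mathbb P_{\mathcal S}$ to $\mathbb P_{\mathcal S'}$ and maps $\Delta$ to $-\Delta$. Therefore

$$
2\big|\mathbb E_{\mathcal S}\Delta\mathbf 1_{\mathcal G}\big|
=\big|\mathbb E_{\mathcal S}\Delta\mathbf 1_{\mathcal G}-\mathbb E_{\mathcal S'}\Delta\mathbf 1_{\mathcal G}\big|
\le\frac{C\beta}L\,\mathrm{TV}(\mathbb P_{\mathcal S},\mathbb P_{\mathcal S'}).
$$

By Lemmas 4 and 7,

$$
\mathrm{TV}(\mathbb P_{\mathcal S},\mathbb P_{\mathcal S'})=\mathbb E_{\mathcal S}(1-\mathcal L)_+
\le\mathbb E_{\mathcal S}|\log\mathcal L|\mathbf 1_{\mathcal G}+\mathbb P_{\mathcal S}(\mathcal G^c)=O(\beta).
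$$

Thus $\Delta\mathbf 1_{\mathcal G}$ has mean $O(\beta^2/L)$ and is bounded by $C\beta/L$. Recall that $n\beta^2\asymp\log d$. Hoeffding's inequality and a union bound give, with probability at least $1-2d^{2-cL}$,

$$
\max_{u,v}\Big|\sum_i\Delta_{iuv}\mathbf 1_{\mathcal G_{iuv}}\Big|\le\frac{\log d}{\sqrt L}.
\tag{9}
$$

*Step 2: selecting a pair.* Let $\lambda=\sqrt{L\log d}/\Lambda$ and $Z_{iuv}=\lambda(X_{iv}-X_{iu})$. Draw $(\hat u,\hat v)$ from $\mathcal U\times\mathcal S^c$ with probabilities $\omega_{uv}$ proportional to $\exp(\sum_iZ_{iuv})$. There are at most $d^2$ pairs. So with probability at least $1-1/d$, the selected value of $\sum_i(X_{iv}-X_{iu})$ is within $3(\log d)/\lambda=o(\Lambda\sqrt{\log d})$ of the maximum.

By (3), $|\mathcal U|=k^{1-o(1)}$. By (7), $V_i=(1+O(L^{-5}))V$. Lemma 4(b), applied conditionally on the signs, and (4) now give

$$
\frac{a^2}{2V}(T_{\hat v}-T_{\hat u})\ge c\log d
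\tag{10}
$$

with probability $1-o(1)$, where $c>0$ depends on $\varepsilon$.

*Step 3: every sample is good for the selected pair.* Let $\omega^{(i)}$ be the selection probabilities computed without sample $i$. By Jensen's inequality,

$$
\omega_{uv}=\frac{\omega^{(i)}_{uv}e^{Z_{iuv}}}{\sum_{u',v'}\omega^{(i)}_{u'v'}e^{Z_{iu'v'}}}
\le\sum_{u',v'}\omega^{(i)}_{uv}\,\omega^{(i)}_{u'v'}\,e^{Z_{iuv}-Z_{iu'v'}} .
$$

The weights $\omega^{(i)}$ are independent of sample $i$, and $\|Z_{iuv}\|_{\psi_1}=O(\lambda mL^2)=o(1)$. By the Cauchy–Schwarz inequality,

$$
\Pr(\mathcal G_{i\hat u\hat v}^c)\le C\max_{u,v}\Pr(\mathcal G_{iuv}^c)^{1/2},
$$

which is negligible. Hence all $n$ events $\mathcal G_{i\hat u\hat v}$ hold with probability $1-o(1)$. Then (9) and (10) give $\sum_i\log\mathcal L_{i\hat u\hat v}>0$. ∎

## 5 The lower bound for efficient estimators

We show that an efficient algorithm cannot notice when the noise is raised to a level at which Proposition 6 applies.

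Throughout this section, $m\le K/(75\log_2K)$ and $1\le P=O(K^{1/5})$. We assume that LWE is hard in dimension $\ell=\lceil\sqrt K\rceil$ with modulus $q=2^b$, where $b=\lceil20P\log_2K\rceil$.

The reductions generate real numbers to polynomially many bits. Every real variable passed to an algorithm has density at most $2^{\mathrm{poly}(K)}$. The resulting changes in probability can therefore be made exponentially small, and we ignore them.

The first lemma says that a Gaussian matrix looks like a matrix that has a small image on the hypercube, up to a tiny perturbation.

**Lemma 8.** *Let $\Gamma\in\mathbb R^{m\times K}$ have independent centered Gaussian entries with variances in $[1/2,1]$. There are random matrices $\tilde\Gamma$ and $\Xi$ with the following properties.*

1. *The entries of $\Xi$ have magnitude at most $2^{-PK/m}$.*
2. *With probability $1-e^{-cK}$, the set $\{\tilde\Gamma s:s\in\{\pm1\}^K\}$ has at most $2^{K/2}$ elements.*
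3. *Every efficient algorithm has advantage $O(K^{-6})$ in distinguishing $\Gamma$ from $\tilde\Gamma+\Xi$.*

The second says that one measurement of a source with enough entropy is insensitive to small noise.

**Lemma 9.** *Let $s$ be uniform on a subset of $\{\pm1\}^K$ of size at least $2^{K/4}$. Let $h\sim\mathcal N(0,I_K)$ and $w\sim\mathcal N(0,1)$ be independent of $s$ and of each other. Then $(h,\,h^\top s+K^{-4}w)$ and $(h,\,h^\top s+2K^{-4}w)$ are at total variation distance $O(K^{-7})$.*

**Proposition 10.** *Let $G\in\mathbb R^{m\times K}$ and $w\in\mathbb R^m$ be standard Gaussian, and let $s$ be uniform on $\{\pm1\}^K$, all independent. Suppose $2^{-(P-1)K/m}\le\theta_0\le K^{-4}$. Choose the integer $t\ge0$ so that $\theta_1=2^t\theta_0$ lies in $(K^{-4}/2,K^{-4}]$. Then every efficient algorithm has advantage $O(K^{-4})$ in distinguishing $(G,Gs+\theta_0w)$ from $(G,Gs+\theta_1w)$.*

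*Proof.* We pass from one distribution to the other by doubling the noise level of one row at a time. There are $mt\le PK\le K^2$ steps, so it suffices to bound the advantage in each step by $O(K^{-6})$.

Consider the step in which the level in row $j$ goes from $\theta\le K^{-4}/2$ to $2\theta$. Put $\kappa=\theta K^4\le1/2$ and write

$$
G=\Gamma+\kappa e_jh^\top .
$$

Here $e_j$ is the $j$th basis vector and $h$ is an independent standard Gaussian vector. The entries of $\Gamma$ have variance $1-\kappa^2$ in row $j$ and variance one elsewhere. Both distributions can be sampled efficiently from $\Gamma$. By Lemma 8, we may replace $\Gamma$ by $\tilde\Gamma+\Xi$ in both, at a cost of $O(K^{-6})$.

The rest of the argument is in total variation. Every row has noise level at least $\theta_0$. So deleting the term $\Xi s$ from the measurements costs at most

$$
|\Xi s|/\theta_0\le K^{3/2}2^{-K/m}\le K^{-6}.
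$$

Now condition on $\tilde\Gamma$, $\Xi$, $\tilde\Gamma s$ and the noise in the other rows. Then $s$ is uniform on a fibre of the map $s\mapsto\tilde\Gamma s$, and is independent of $h$. The fibre has fewer than $2^{K/4}$ elements with probability at most $e^{-cK}+2^{K/2}2^{K/4}2^{-K}$. The two observations are the same function of $(h,h^\top s+K^{-4}w_j)$ and of $(h,h^\top s+2K^{-4}w_j)$, respectively. Lemma 9 completes the proof. ∎

*Proof of Theorem 2(b).* By passing to subsequences, we may assume that either $R\le1/2$ or $R\ge1/2$ throughout. Theorem 1(a) covers the first case.

In the second case, $\eta\le2^{-k/(2m)}\le k^{-50}$. It follows that $a\to1$, $V\le k+1$, $N=O(k^2\log k)$ and $\nu_1\le k^{-49}$. Take $K$ as in Section 4.3, $P=2R+2$ and $\theta_0=\nu_1/a_0$. By (6), the conditions of Proposition 10 hold. The modulus $q$ is polynomial in $\ell$ when $R$ is bounded, and is at most $2^{\sqrt\ell}$ when $R\le k^{1/5}$.

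Given an efficient estimator, define a test on $n$ pairs $(G_{i\mathcal K},\,G_{i\mathcal K}s_i+\theta w_i)$ as follows. Draw $\mathcal U$, the remaining columns and the signs on $\mathcal U$. Multiply each given measurement vector by $a_0$ and add the contribution of $\mathcal U$. This produces the experiment $\mathcal E(a_0\theta)$. Add the noise (8), run the estimator, and accept if it returns $\mathcal K\cup\mathcal U$.

If $\theta=\theta_0$, the acceptance probability is at least the worst-case success probability of the estimator, minus $o(1)$.

If $\theta=\theta_1$, then $\nu_*=a_0\theta_1$ satisfies (7), because $m\log_2(\sqrt V/\nu_*)\le5m\log_2k\le k/20$. The acceptance probability is then $o(1)$ by Proposition 6.

By Proposition 10 and a hybrid argument over the samples, the two probabilities differ by $O(nK^{-4})=o(1)$. ∎

## 6 Discussion

The quadratic cost of taking few measurements per sample has two different causes. For $R<1$, the unknown signs make the measurements behave locally like those of Gaussian inputs. For $R>1$, the measurements contain enough information to avoid this cost, but under LWE it cannot be extracted efficiently in the range of Theorem 2.

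The second regime requires $\eta<2^{-k/m}$. This is inverse polynomial when $m\asymp k/\log k$ and exponentially small when $m$ is constant. For any fixed $\eta>0$, Theorem 1(a) gives the answer unconditionally.

Some upper bound on $R$ is necessary in Theorem 2. At sufficiently small noise, lattice reduction recovers an integer vector from one measurement in polynomial time [23]. We have not located the value of $R$ at which efficient estimators begin to improve on $N$. Our results also do not cover the window $R\to1$, the regime $m\asymp k$, or hardness for $m$ much larger than $k/\log k$.

## Appendix A: Proofs for Section 3

**Lemma A.1.** *Let $n\asymp N$, and let $Z_1,\ldots,Z_n$ be independent with $\|Z_i\|_{\psi_1}=O(mL^2)$. Fix $t,v>0$. If $\sum_i\operatorname{Var}Z_i\le(v+o(1))\Lambda^2$, then for either sign*

$$
\Pr\Big(\pm\sum_i(Z_i-\mathbb EZ_i)\ge t\Lambda\sqrt{\log d}\Big)\le d^{-t^2/(2v)+o(1)} .
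$$

*Equality holds if $\sum_i\operatorname{Var}Z_i=(v+o(1))\Lambda^2$.*

*Proof.* When $\lambda mL^2\to0$,

$$
\log\mathbb Ee^{\lambda(Z_i-\mathbb EZ_i)}=\tfrac12\lambda^2\operatorname{Var}Z_i+O(|\lambda mL^2|^3).
$$

Take $\lambda=\theta\sqrt{\log d}/\Lambda$ with $\theta\in\mathbb R$ fixed. The error terms sum to $O(L^6\sqrt{(\log d)/n})\log d$, which is $o(\log d)$ by (3). The Chernoff bound gives the inequality. The Gärtner–Ellis theorem, with speed $\log d$ and limiting cumulant function $v\theta^2/2$, gives the equality. ∎

*Proof of Lemma 4.* We drop the index $i$ where possible, and write $g=g_{iu}$, $x=x_{iu}$ and $y=y'+xg$. Let $M'$ and $Q'$ be defined from $y'$, which is independent of $g$. Then

$$
Q(g)=Q'(g)+\frac{2x(g^\top y')(|g|^2-1)+x^2(|g|^4-|g|^2)}V .
$$

The last term has mean $x^2m(m+1)/V$ and $L^2$ norm $O(m\sqrt{m/V})=o(m)$. The variable $Q'(g)$ has mean zero. With $r=(V_i-x^2)/V\in[0,1+o(1)]$,

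$$
\mathbb E\,Q'(g)^2=2\,\mathbb E\|M'\|_F^2=2\big(r^2m(m+1)+(1-r)^2m\big)\le(2+o(1))m(m+1),
\tag{11}
$$

by convexity in $r$. The same upper bound therefore holds for $\mathbb EQ(g)^2$ and for $\operatorname{Var}X_{iu}$. Truncation by $I_i$ changes the mean by $m$ times a negligible quantity.

Given $y$, we have $g\sim\mathcal N(xy/V_i,(1-x^2/V_i)I)$. On the event $I_i=1$, the variable $g^\top y/\sqrt V$ is thus conditionally Gaussian, with squared mean at most $m^2L^4/V\le m$ and variance at most $2mL^2$. Since

$$
Q(g)=(g^\top y)^2/V-|y|^2/V-(|g|^2-m),
$$

the subexponential bound follows.

Pass to a subsequence along which $\log k/\log d$ converges. Part (a) follows from Lemma A.1 and union bounds over $\mathcal S$ and $\mathcal S^c$.

For part (b), let $(G_i^0,w_i^0)$ be independent copies of $(G_i,w_i)$, and let $y_i^0=G_i^0x_i+\nu_*w_i^0$. By Gaussian conditioning, the joint law of $(y_i,G_i)$ is unchanged if we take

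$$
g_{iu}=g^0_{iu}+b_{iu},\qquad b_{iu}=x_{iu}(y_i-y_i^0)/V_i .
$$

In every fixed $L^p$ norm, $|b_{iu}|$ is $O(\sqrt{m/V})$, while $|M_ig^0_{iu}|$ and $\|M_i\|$ are $O(m)$. Hence

$$
D_{iu}=I_i\big(Q_i(g_{iu})-Q_i(g_{iu}^0)\big)=I_i\big(2b_{iu}^\top M_ig^0_{iu}+b_{iu}^\top M_ib_{iu}\big)
$$

has variance $o(m^2)$. Its subexponential norm is $O(mL^2)$ by the bound already proved. For $u\in\mathcal U$, we have $\sum_i\mathbb ED_{iu}=\mu+o(m)$.

Put $T_u^0=\sum_iQ_i(g^0_{iu})$. Lemma A.1 with arbitrarily small $v$ shows that, with probability $1-o(1)$,

$$
T_u=\mu+T_u^0+o(\Lambda\sqrt{\log d})\quad\text{for all }u\in\mathcal U .
$$

Outside $\mathcal S$, the scores $T$ and $T^0$ are equal.

By the computation in (11) and Chebyshev's inequality, $2\sum_i\|M_i\|_F^2=(1+o(1))\Lambda^2$ with probability $1-o(1)$. Condition on values of the $y_i$ for which this holds and all $I_i=1$. The $T_u^0$ are then independent and identically distributed, and the equality in Lemma A.1 applies with $v=1$. So, with probability $1-o(1)$,

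$$
\max_{u\notin\mathcal S}T^0_u\ge(1-o(1))\Lambda\sqrt{2\log d},\qquad
\min_{u\in\mathcal U}T_u^0\le-\Lambda\sqrt{2\log k}+o(\Lambda\sqrt{\log d}).
$$

If $\log k=o(\log d)$, the second bound follows from Chebyshev's inequality for a single $u$. This proves (b). ∎

*Proof of Lemma 5.* Here $\eta\le2^{-k/m}\to0$. Let $s_i=\operatorname{sign}(x_i)$. Fix $\mathcal S'$ with $|\mathcal S\setminus\mathcal S'|=j$. Consider $x'\in\{\pm1\}^{\mathcal S'}$ that disagrees with $s_i$ at $t-j$ positions of $\mathcal S\cap\mathcal S'$. Then $D=|s_i-x'|^2\ge2t$. The number of such $x'$ is $2^j\binom{k-j}{t-j}\le(2ek/t)^t$.

In one row, let $A$ be the entry of $G_i(s_i-x')$ and $B$ the entry of $y_i-G_is_i$. These are jointly Gaussian. They satisfy

$$
\operatorname{Var}A=D,\qquad\operatorname{Var}B\le v_0:=2\eta^2k,\qquad|\operatorname{Cov}(A,B)|\le\eta\|s_i-x'\|_1\le D/4 .
$$

Take $\lambda=1/(8v_0)$ and condition on $A$. This gives

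$$
\mathbb Ee^{-\lambda(A^2+2AB)}\le\mathbb Ee^{-\lambda A^2/2+2\lambda^2v_0A^2}=\Big(1+\frac D{16v_0}\Big)^{-1/2}.
$$

Multiplying over the rows, we obtain

$$
\mathbb Ee^{-\lambda(|y_i-G_ix'|^2-|y_i-G_is_i|^2)}\le e^{-\psi(t)},\qquad
\psi(t)=\frac m2\log\Big(1+\frac t{16\eta^2k}\Big).
\tag{12}
$$

The function $\psi$ is concave and increasing, with $\psi(0)=0$ and $\psi(\eta k)\ge k/4$. Hence $\psi(t)\ge\frac14\min\{k,t/\eta\}$. By (3), $\log k+L=o(\psi(1))$. For a sufficiently small constant $\xi\le1/20$, it follows that

$$
t\log(2ek/t)\le\psi(t)/10\qquad(1\le t\le\xi k).
\tag{13}
$$

Also, $\psi(\xi k)\ge k(R-o(1))\log2$. By concavity, $\psi(t)\ge tR/(2\xi)$ for $t\le\xi k$.

For $j\ge1$, sum (12) over all $x'$ supported on $\mathcal S'$, treating $t\le\xi k$ and $t>\xi k$ separately. The sum is at most $\alpha_j+\alpha$, where

$$
\alpha_j=e^{-0.8\psi(j)}\mathbf 1\{j\le\xi k\},\qquad\alpha=2^ke^{-\psi(\xi k)}\le2^{-k(R-1-o(1))}.
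$$

For $j=0$, the sum over $x'\ne s_i$ is at most $\alpha_1+\alpha=o(1/\log d)$. This proves the second statement of the lemma.

For the first statement, the samples are independent, so the error probability is at most

$$
\sum_{j=1}^k\binom kj\binom{d-k}j(\alpha_j+\alpha)^n
\le\binom dk(2\alpha)^n+\sum_{1\le j\le\xi k}e^{0.2\psi(j)}(d/k)^je^{-0.7n\psi(j)} .
$$

Here we used (13) and $\binom kj\binom{d-k}j\le(ek/j)^{2j}(d/k)^j$. The first term tends to zero when $n\ge(1+\varepsilon)N_1$. For such $n$, we also have $j\log(d/k)\le jnR\le0.1n\psi(j)$. The second term is therefore at most $ke^{-0.4\psi(1)}=o(1)$. ∎

## Appendix B: Proof of Lemma 7

Consider one sample. Let $\mathcal B=\mathcal S\setminus\{u\}$, and let $x$ be the input restricted to $\mathcal B$. Put

$$
y^0=G_{\mathcal B}x+\nu_*w,\qquad V_0=|x|^2+\nu_*^2=(1+O(L^{-5}))V .
$$

The number $V_0$ is deterministic. Let $\mathcal F=(G',y')$ consist of the first $m-1$ rows of $(G_{\mathcal B},y^0)$. We write $\langle\cdot\rangle$ for the average over independent draws $x,x'$ from the posterior given $\mathcal F$. Set

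$$
\rho=\frac{x^\top x'}{V_0},\qquad\rho_0=L^{-20},\qquad
\Omega=\big\langle\mathbf 1\{|\rho|>\rho_0\}(1-\rho^2)^{-1/2}\big\rangle .
$$

The next lemma is the only place where the second condition in (7) is needed, apart from ensuring $\nu_*>0$.

**Lemma B.1.** *We have $\Omega\le e^{-L^2}$ except with negligible probability.*

*Proof.* Let $\mathbb P_0$ be the law under which $G'$ is standard Gaussian and $y'\sim\mathcal N(0,V_0I)$ is independent of it. Let $\lambda_x$ be the density of $\mathcal F$ given $x$ with respect to $\mathbb P_0$, and let $Z$ be its average over the prior.

The true law of $\mathcal F$ is $Z\,d\mathbb P_0$, so $\Pr(Z\le e^{-L^2})\le e^{-L^2}$. The event $\mathcal Y=\{|y'|^2\le mL^2V_0\}$ also fails with negligible probability.

Two measurements of $x$ and $x'$ by the same row, with independent noises, are jointly Gaussian with correlation $\rho$. Evaluating their density on the diagonal gives

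$$
\mathbb E_0[\lambda_x\lambda_{x'}\mid y']=(1-\rho^2)^{-(m-1)/2}\exp\Big(\frac\rho{1+\rho}\,\frac{|y'|^2}{V_0}\Big).
$$

The posterior of $(x,x')$ has density $\lambda_x\lambda_{x'}/Z^2$ with respect to the prior. Consequently,

$$
\mathbb E\big[\Omega\,\mathbf 1\{Z>e^{-L^2}\}\mathbf 1_{\mathcal Y}\big]
\le e^{2mL^2}\,\mathbb E\big[\mathbf 1\{|\rho|>\rho_0\}(1-\rho^2)^{-m/2}\big],
\tag{14}
$$

where on the right $x,x'$ are independent draws from the prior.

Fix a small constant $\xi>0$. By Hoeffding's inequality, the range $\rho_0<|\rho|\le1-\xi$ contributes at most $2\xi^{-m/2}e^{-k\rho_0^2/3}$ to the last expectation.

If $|\rho|>1-\xi$, then $x'$ differs from $x$ or from $-x$ in at most $\xi k$ positions of $\mathcal K$. For $\xi$ small enough in terms of $\gamma$, this has probability at most $2^{-(1-\gamma/2)k}$. We always have $1-\rho^2\ge\nu_*^2/V_0$, so (7) gives $(1-\rho^2)^{-m/2}\le2^{(1-\gamma)k+m}$. This range therefore contributes at most $2^{m-\gamma k/2}$.

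By (3), the right side of (14) is at most $e^{-2L^2}$. Markov's inequality finishes the proof. ∎

Let $p$ be the density of $y^0$ given $G_{\mathcal B}$. For a vector $g$, define

$$
\mathcal L_g(y)=\frac{p(y+ag)+p(y-ag)}{2p(y)} .
$$

Call $(g,y)$ *regular* if $\mathcal L_g(y)\le2$ and

$$
\Big|\log\mathcal L_g(y)-\frac{a^2}{2V}\Big(\frac{(g^\top y)^2}V-|g|^2\Big)\Big|\le\frac{C\beta}L .
$$

**Lemma B.2.** *Let $g\sim\mathcal N(0,I_m)$ be independent of $(G_{\mathcal B},y^0)$. Except with negligible probability, $(g,y)$ is regular for each $y\in\{y^0,\ y^0+ag,\ y^0-ag\}$.*

*Proof.* Condition on $g$. We may assume that $|g|^2\le mL^2$. By rotation invariance, we may also assume that $g=|g|e_m$. Put $b=a|g|/\sqrt{V_0}$. Then $b^2\le2\beta L^2$, so $bL^C\to0$ for every $C$.

Let $h$ be the last row of $G_{\mathcal B}$. It is independent of $(\mathcal F,x)$. Write the density of $z_0=y^0_m/\sqrt{V_0}$ given $(\mathcal F,h)$ as $f\phi$, where $\phi$ is the standard normal density. For a point $y=(y',\sqrt{V_0}\,z)$, we then have

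$$
\mathcal L_g(y)=\frac{(f\phi)(z+b)+(f\phi)(z-b)}{2(f\phi)(z)} .
\tag{15}
$$

The problem is now one-dimensional. Let $H_j$ be the orthonormal Hermite polynomials, and let $r=|x|/\sqrt{V_0}<1$. Mehler's formula gives

$$
f(z)=\sum_{j\ge0}F_jH_j(z),\qquad F_j=r^j\big\langle H_j(h^\top x/|x|)\big\rangle,\qquad
\mathbb E_h[F_jF_{j'}]=\mathbf 1\{j=j'\}\langle\rho^j\rangle .
$$

Let $J=\lceil L\rceil$, and split $f=f_0+f_1$ into the terms with $j\le J$ and those with $j>J$. By Lemma B.1, we may assume that $\Omega\le e^{-L^2}\le\rho_0^J$.

*Low degrees.* For $1\le j\le J$, the coefficient $F_j$ is a polynomial of degree $j$ in $h$, and $\mathbb E_hF_j^2\le2\rho_0^j$. Gaussian hypercontractivity states that $\|F_j\|_t\le(t-1)^{j/2}\|F_j\|_2$ for $t\ge2$. With $t=L^2$, Markov's inequality gives $|F_j|\le4L^{-9j}$ for all these $j$, except with probability $Je^{-L^2}$.

The three-term recurrence gives $|H_j(z)|\le(1+|z|)^j$, and $H_j'=\sqrt j\,H_{j-1}$. So $H_j$, $H_j'$ and $H_j''$ are bounded by $(3L)^j$ on $[-2L,2L]$. Since $F_0=1$,

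$$
|f_0-1|+|f_0'|+|f_0''|=O(L^{-8})\quad\text{on }[-2L,2L].
\tag{16}
$$

*High degrees.* On the diagonal, Mehler's formula gives $\sum_j|\rho|^jH_j(z)^2\le(1-\rho^2)^{-1/2}e^{z^2/2}$. We use this when $|\rho|>\rho_0$, and orthonormality otherwise. This yields

$$
\mathbb E_h\int_{-2L}^{2L}f_1^2\phi\le2\rho_0^J+4L\Omega,
$$

which is negligible. By Markov's inequality, except with negligible probability, the integral is at most a negligible number $\pi_k$. The set

$$
\mathcal A=\{z\in[-2L,2L]:|f_1(z)|>N^{-2}\}
$$

then has Gaussian measure at most $N^4\pi_k$.

For any measurable $E\subset[-L,L]$, we have $\Pr(z_0\in E\mid\mathcal F,h)\le2\int_E\phi+\sqrt{\pi_k}$. A shift by at most $2b$ changes $\phi$ on $[-L,L]$ by a factor of at most two. Finally, $z_0$ is marginally standard normal. So, except with negligible probability, $|z_0|\le L$ and none of the five points $z_0+jb$, $j\in\{0,\pm1,\pm2\}$, lies in $\mathcal A$.

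*The expansion.* Let $z\in\{z_0,z_0+b,z_0-b\}$. For $|t-z|\le b$, (16) gives

$$
(f_0\phi)''(t)=\phi(t)\big((t^2-1)f_0(t)-2tf_0'(t)+f_0''(t)\big)=\phi(z)\big(z^2-1+O(L^{-6})\big).
$$

The function $f_1$ contributes $O(N^{-2})$ to (15), and $N^{-2}\le\beta^4$. By Taylor's theorem,

$$
\mathcal L_g(y)=1+\frac{b^2}2(z^2-1)+O(\beta L^{-4})
=1+\frac{a^2}{2V_0}\Big(\frac{(g^\top y)^2}{V_0}-|g|^2\Big)+O(\beta L^{-4}).
$$

Both $b^2z^2$ and $b^2$ are $O(\beta L^4)=o(1)$, so $\mathcal L_g(y)\le2$. Replacing $V_0$ by $V$ costs $O(\beta/L)$. Taking the logarithm costs $O(\beta^2L^8)=o(\beta/L)$. ∎

*Proof of Lemma 7.* We have $\mathcal L_{iuv}=\mathcal L_{g_v}(y)/\mathcal L_{g_u}(y)$. It therefore suffices to show that both $(g_u,y)$ and $(g_v,y)$ are regular.

Under $\mathbb P_{\mathcal S}$, we have $y=y^0\pm ag_u$, so Lemma B.2 applies to $(g_u,y)$. Under the law $\mathbb P_{\mathcal B}$, in which $y=y^0$, it applies to $(g_v,y)$. The density $d\mathbb P_{\mathcal S}/d\mathbb P_{\mathcal B}$ equals $\mathcal L_{g_u}(y)$, which is at most two when $(g_u,y)$ is regular. Hence $(g_v,y)$ is also regular under $\mathbb P_{\mathcal S}$, except with negligible probability. ∎

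## Appendix C: Proofs for Section 5

*Proof of Lemma 8.* Recall that $q=2^b$. Let $p=\lceil8\log_2K\rceil$ and $J=\lceil PK/(mb)\rceil$. Expand the entries of $\Gamma$ as

$$
\Gamma=\Gamma_0+2^{-p}\sum_{j=1}^Jq^{-j}D_j+\Xi .
$$

Here $\Gamma_0$ has entries in $2^{-p}\mathbb Z$, each $D_j$ has entries in $\{0,\ldots,q-1\}$, and $\Xi$ has entries in $[0,2^{-p}q^{-J})$. Property 1 follows.

Replace each Gaussian density by its average over each cell of length $2^{-p}$. This changes the law of $\Gamma$ by $O(mK2^{-p})=O(K^{-6})$ in total variation. After this change, $\Gamma_0,D_1,\ldots,D_J,\Xi$ are independent, and the $D_j$ are uniform. Stack the $D_j$ into a matrix $D$ with

$$
r=mJ\le m+\frac K{20\log_2K}\le\ell^2
$$

rows. Following [20], replace $D$ by

$$
\tilde D=AZ+E\bmod q,
$$

with entries represented in $\{0,\ldots,q-1\}$. The matrices $A\in\mathbb Z_q^{r\times\ell}$ and $Z\in\mathbb Z_q^{\ell\times K}$ are uniform, and $E$ has independent rounded $\mathcal N(0,\ell^2)$ entries. Put $\tilde\Gamma=\Gamma_0+2^{-p}\sum_jq^{-j}\tilde D_j$. Property 3 follows from LWE by a hybrid argument over the $K$ columns.

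With probability $1-e^{-cK}$, all entries of $\Gamma_0$ and $E$ have magnitude at most $K$. Then $\Gamma_0s$ takes at most $(2K^22^p+1)^m\le K^{11m}$ values.

The residue $\tilde Ds\bmod q$ is determined by $Zs\bmod q$ and $Es$. It therefore takes at most $q^\ell(2K^2+1)^r$ values. The entries of the integer vector $\tilde Ds$ lie in $[-Kq,Kq]$, so each residue has at most $(2K+1)^r$ lifts. The base two logarithm of the number of values of $\tilde\Gamma s$ is thus at most

$$
\ell b+(11m+4r)\log_2K\le o(K)+15m\log_2K+K/5\le K/2 .
$$

This proves property 2. ∎

*Proof of Lemma 9.* Put $\theta=K^{-4}$. Given $h$, let $\chi$ be the characteristic function of $h^\top s$, and let $F$ be the difference of the two conditional densities. Distinct sign vectors are at distance at least two. So, for an independent copy $s'$ of $s$,

$$
\mathbb E_h|\chi(t)|^2=\mathbb E\,e^{-t^2|s-s'|^2/2}\le2^{-K/4}+e^{-2t^2}.
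$$

By Plancherel's identity,

$$
\mathbb E_h\|F\|_2^2\le\frac1{2\pi}\int\big(2^{-K/4}+e^{-2t^2}\big)\big(e^{-\theta^2t^2/2}-e^{-2\theta^2t^2}\big)^2dt
=O\big(2^{-K/4}/\theta+\theta^4\big)=O(K^{-16}).
$$

The Cauchy–Schwarz inequality gives $\mathbb E_h\int_{-K}^K|F|=O(K^{-7})$. Both measurements are marginally centered Gaussian with variance at most $K+1$. The expected mass outside $[-K,K]$ is therefore $O(e^{-cK})$. ∎
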